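# The length of the regularization path for Noor's variational inequality has a dimension-dependent growth exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho and Petrot, following Kim and Buong, approximate a solution of a monotone variational inequality that is also a common zero of inverse strongly monotone mappings. Their regularization uses two weights, $\alpha^\mu$ and $\alpha$, with $0<\mu<1$. We study the length of the resulting path over $[\alpha,\frac12]$ for solvable problems in $\mathbb R^d$, and show that its worst-case growth exponent in $1/\alpha$ depends on $d$. The exponent equals $(1-\mu)/4$ for $d=3$ and is at least $2(1-\mu)/7$ for $d=4$. It is strictly smaller than $(1-\mu)/2$ for every finite $d$, and tends to $(1-\mu)/2$ as $d\to\infty$. Each lower bound holds along a sequence $\alpha\to0$ for one fixed pair of firmly nonexpansive mappings.

**Keywords:** general variational inequality; regularization path; inverse strongly monotone mapping; lower bound; Heisenberg group

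## 1 Introduction and preliminaries

Monotone variational inequalities go back to Hartman and Stampacchia [1]. Since the work of Browder [2], a standard way to solve them has been to add a small multiple of the identity and follow the solutions as this multiple tends to zero. We ask how far these solutions can travel when further equations are imposed.

Let $H=\mathbb R^d$ and let $K\subset H$ be closed and convex. A mapping $B:K\to H$ is *$\lambda$-inverse strongly monotone*, where $\lambda>0$, if
$$\langle Bx-By,x-y\rangle\ge\lambda\|Bx-By\|^2\qquad(x,y\in K).$$
For $\lambda=1$ it is called *firmly nonexpansive*. Let $A_i:K\to H$ be $\lambda_i$-inverse strongly monotone for $i=1,\dots,N$, and let $S$ be the set of their common zeros. Cho and Petrot [3] considered the following version of Noor's problem [4]: find $u^*$ with $g(u^*)\in S$ such that
$$\langle A(u^*),g(v)-g(u^*)\rangle\ge0\quad\text{whenever }g(v)\in K. \tag{1.1}$$
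In finite dimension, their hypotheses are as follows.

**(H)** The mapping $g:H\to H$ is an affine bijection. The mapping $A:H\to H$ is hemicontinuous and $g$-monotone, that is, $\langle Au-Av,g(u)-g(v)\rangle\ge0$. Problem (1.1) has a solution.

Fix $\mu\in(0,1)$. For $\alpha\in(0,1)$, the regularized problem asks for $u_\alpha$ with $x_\alpha:=g(u_\alpha)\in K$ and
$$\Big\langle A(u_\alpha)+\alpha^\mu\sum_{i=1}^NA_i(x_\alpha)+\alpha x_\alpha,\;x-x_\alpha\Big\rangle\ge0\qquad(x\in K). \tag{1.2}$$
The case $g=I$ is due to Kim and Buong [5]. By [3, Theorem 2.1], the solution $u_\alpha$ exists and is unique, $x_\alpha$ converges as $\alpha\to0$, and
$$\|x_\alpha-x_\beta\|^2\le M\,\frac{\beta-\alpha}{\alpha^2}\qquad(0<\alpha<\beta<1). \tag{1.3}$$
The analysis of the proximal algorithm in [3] rests on this bound for the movement of the path.

**Definition 1.1** Let $\ell(\alpha)$ be the length of $\beta\mapsto x_\beta$ over $[\alpha,\frac12]$. Let $\theta_d$ be the infimum of all $\theta\ge0$ such that every problem in $\mathbb R^d$ satisfying (H) obeys
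$$\ell(\alpha)=O\big(\alpha^{-\theta(1-\mu)/2}\big)\qquad(\alpha\to0).$$
The implied constant may depend on the problem.

Adding a coordinate on which $A$ and the $A_i$ vanish shows that $\theta_d\le\theta_{d+1}$. For every $\mu\in(0,1)$ we prove that
$$\theta_3=\frac12,\qquad\theta_4\ge\frac47,\qquad 1-\frac{C\log d}{d^{1/3}}\le\theta_d\le1-\frac1{2\lfloor d/2\rfloor}\quad(d\ge3),$$
where $C$ is an absolute constant. We do not determine $\theta_d$ exactly for $d\ge4$.

The closest earlier results concern the case $A_i=0$. There, monotonicity gives the classical inequality
$$\|x_\alpha-x_\beta\|^2\le\frac{\beta-\alpha}{\beta+\alpha}\big(\|x_\alpha\|^2-\|x_\beta\|^2\big)\qquad(\alpha<\beta);$$
see [6, Lemma 2.2] for a recent use in convex minimization. By the Cauchy–Schwarz inequality, $\ell(\alpha)=O(\sqrt{\log(1/\alpha)})$ in every dimension. An example of Torralba, discussed in [7], shows that the total length can nevertheless be infinite. Thus both the power growth and its dependence on $d$ are caused by the middle term of (1.2).

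Our constructions borrow two ideas from other fields. First, the curves we use are related to vertical curves in the Heisenberg group. Kozhevnikov [8] studied such curves by means of lacunary series, and Antonelli and Young [9] constructed vertical curves of Hausdorff dimension greater than two. Our four-dimensional curves are an explicit variant of that phenomenon. Second, in high dimension we choose random frequencies with logarithmic density, as in Bourgain's work on sums of sines [10]. We prove all the estimates of these kinds that we need.

We also use two standard facts.

**Lemma 1.2** (Kirszbraun [11]) *Suppose that all $(v,f),(v',f')$ in a set $G\subset H\times H$ satisfy*
$$\langle f-f',v-v'\rangle\ge\|f-f'\|^2. \tag{1.4}$$
*Then $G$ is contained in the graph of a firmly nonexpansive mapping of $H$ into $H$.*

Indeed, (1.4) says that $v\mapsto v-2f$ is well defined and nonexpansive. If $T$ is a nonexpansive extension to $H$, then $\frac12(I-T)$ is the required mapping.

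**Lemma 1.3** (Hoeffding [12]) *The average of $D$ independent random variables with values in $[-1,1]$ falls more than $s>0$ below its expectation with probability at most $e^{-Ds^2/2}$.*

## 2 Regularization

In this section we assume (H) and prove the upper bound. Let $u^*$ solve (1.1), and put $p=g(u^*)$, $R=\|p\|$ and $B=\sum_iA_i$. Then $Bp=0$. By the Cauchy–Schwarz inequality, $B$ is $\lambda$-inverse strongly monotone with $\lambda^{-1}=\sum_i\lambda_i^{-1}$.

Fix $a\in(0,1)$ and put $\varepsilon=a^{(1-\mu)/2}$. For $s,t\in[0,1]$, define
$$v(t)=x_{ae^{-t}}-p,\qquad y(t)=\varepsilon^{-1}Bx_{ae^{-t}},\qquad w=(v,y),\qquad\Phi(s,t)=\langle y(s),v(t)\rangle .$$
The first lemma shows that $\Phi$ is almost skew-symmetric on short intervals and almost nonnegative above the diagonal.

**Lemma 2.1** *There are constants $0<c\le1\le C$, independent of $a$, such that for $0\le s\le t\le1$:*

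1. $\|w(t)\|\le C$, $\ 0\le\Phi(t,t)\le C\varepsilon$ *and* $\Phi(s,t)\ge-C\varepsilon$;
2. $|\Phi(s,t)+\Phi(t,s)|\le C\varepsilon+C(t-s)|\Phi(s,t)|$;
3. *$w$ is $(C/\varepsilon)$-Lipschitz, and $\langle y,v'\rangle\ge c\varepsilon\|w'\|^2-C\varepsilon$ almost everywhere.*

*Proof* We have $\langle Au_\alpha,x_\alpha-p\rangle\ge\langle Au^*,x_\alpha-p\rangle\ge0$. Taking $x=p$ in (1.2) therefore gives
$$\lambda\|Bx_\alpha\|^2\le\langle Bx_\alpha,x_\alpha-p\rangle\le\alpha^{1-\mu}\langle x_\alpha,p-x_\alpha\rangle\le\tfrac14\alpha^{1-\mu}R^2.$$
In particular $\langle x_\alpha,p-x_\alpha\rangle\ge0$, so $\|x_\alpha\|\le R$ and $\|x_\alpha-p\|\le R$. This proves the first two assertions of (1).

Let $s<t$, $\beta=ae^{-s}$ and $\alpha=ae^{-t}$. Write $\Delta$ for the value at $t$ minus the value at $s$. Test (1.2) for $\alpha$ with $x_\beta$, test it for $\beta$ with $x_\alpha$, and add. Since $A$ is $g$-monotone,
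$$\alpha^\mu\varepsilon\langle\Delta y,\Delta v\rangle+\alpha\|\Delta v\|^2\le(\beta^\mu-\alpha^\mu)\varepsilon\langle y(s),\Delta v\rangle+(\beta-\alpha)R\|\Delta v\|.$$
Here $\langle\Delta y,\Delta v\rangle\ge\lambda\varepsilon\|\Delta y\|^2\ge0$ and $a=a^\mu\varepsilon^2$. Moreover, $\beta^\mu-\alpha^\mu$ is comparable to $a^\mu(t-s)$, and $\beta-\alpha\le a(t-s)$. Dividing by $(\beta^\mu-\alpha^\mu)\varepsilon$, we obtain
$$\frac{c}{t-s}\Big(\langle\Delta y,\Delta v\rangle+\varepsilon\|\Delta w\|^2\Big)\le\langle y(s),\Delta v\rangle+C\varepsilon\|\Delta v\|. \tag{2.1}$$

We have $\langle y(s),\Delta v\rangle=\Phi(s,t)-\Phi(s,s)\le\Phi(s,t)$. After enlarging $C$, (2.1) therefore gives $\Phi(s,t)\ge-C\varepsilon$ and
$$0\le\langle\Delta y,\Delta v\rangle\le C(t-s)\big(|\Phi(s,t)|+\varepsilon\big).$$
Now (2) follows from the identity
$$\Phi(s,t)+\Phi(t,s)=\Phi(s,s)+\Phi(t,t)-\langle\Delta y,\Delta v\rangle.$$

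Finally, the right side of (2.1) is $O(\|\Delta w\|)$, which gives the Lipschitz bound. Dividing (2.1) by $t-s$ and letting $t\downarrow s$ gives $c\varepsilon\|w'\|^2\le\langle y,v'\rangle+C\varepsilon\|w'\|$ almost everywhere. Young's inequality completes the proof of (3). $\square$

The dimension enters through the rank of $\Phi$.

**Lemma 2.2** *Let $d\ge2$ and $k=\lfloor d/2\rfloor$. There is $C_d\ge1$ such that, for every integer $m\ge2$, some $\eta>0$ has the following property. If a real $2m\times2m$ matrix $(\Phi_{ij})$ of rank at most $d$ satisfies*
$$|\Phi_{ij}|\le1,\quad|\Phi_{ij}+\Phi_{ji}|\le\eta\quad\text{for all }i,j,\qquad\Phi_{ij}\ge-\eta\quad\text{for }i<j,$$
*then*
$$\sum_{j=1}^m\ \max_{i,i'\in\{2j-1,2j\}}|\Phi_{ii'}|\le C_d\,m^{1-1/k}.$$

*Proof* For fixed $m$, the matrices of rank at most $d$ with entries in $[-1,1]$ form a compact set. It therefore suffices to prove the bound for $\eta=0$ and then increase $C_d$ by one.

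In this case the matrix is skew-symmetric, so its rank is even and hence at most $2k$. The $j$th maximum equals $\Phi_{2j-1,2j}$. Among the rows, choose a basis of the row space spanning the largest volume. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Thus $\Phi_{ij}=\langle y_i,v_j\rangle$ with $y_i,v_j\in[-1,1]^{2k}$.

Consider only those $j$ for which $\Phi_{2j-1,2j}>0$. Let $Y_j$ and $V_j$ be the unit vectors in the directions of $y_{2j-1}$ and $v_{2j}$. Then
$$\delta_j:=\langle Y_j,V_j\rangle\ge\frac{\Phi_{2j-1,2j}}{2k},\qquad\langle Y_j,V_i\rangle\le0\quad(i<j).$$
Let $E_j$ be the set of nonzero $x\in\mathbb R^{2k}$ with $\|x\|\le3$ that make an angle smaller than $\pi/4$ with both $Y_j$ and $V_j$. These sets are disjoint, since a point of $E_i\cap E_j$ would force $\langle Y_j,V_i\rangle>0$.

To estimate the volume of $E_j$, write $\delta=\delta_j$. Choose orthonormal coordinates $(x_1,x_2,x')$ in which $\sqrt2Y_j$ and $\sqrt2V_j$ are $(\sqrt{1+\delta},\pm\sqrt{1-\delta},0)$. Suppose that $1\le x_1\le2$, $|x_2|\le\delta/8$ and $\|x'\|\le\sqrt\delta/2$. Since $\sqrt{1+\delta}\ge1+0.4\delta$, we get
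$$\sqrt2\min\{\langle x,Y_j\rangle,\langle x,V_j\rangle\}>x_1+\delta/4>\|x\|,$$
so $x\in E_j$. Hence $E_j$ has volume at least $c_k\delta_j^k$ for some $c_k>0$. It follows that $\sum_j\delta_j^k$ is bounded in terms of $k$, and Hölder's inequality finishes the proof. $\square$

**Theorem 2.3** *For every $d\ge2$, we have $\theta_d\le1-\frac1{2\lfloor d/2\rfloor}$.*

*Proof* Fix $m\ge2$. Take $c,C$ from Lemma 2.1 and $k,C_d,\eta$ from Lemma 2.2, and put $\tau=\min\{1,\eta/(2C)\}$. Implied constants below may depend on $m$ and on the problem, but not on $a$.

Let $L$ be the length of $w$ on $[0,\tau]$; we may assume that $L>0$. Let $n$ be the least power of $m$ with $n\ge2/(c\varepsilon)$, so that $n=O(1/\varepsilon)$. Choose $0=t_0<\dots<t_n=\tau$ dividing the curve into arcs of length $L/n$.

*Step 1: We bound $L$ by a sum of values of $\Phi$.* On $[t_{i-1},t_i]$ we have $\|y-y(t_{i-1})\|\le L/n$. Since $L^2\le\int_0^\tau\|w'\|^2$ and $\Phi(t,t)\ge0$, Lemma 2.1(3) gives
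$$c\varepsilon L^2-C\varepsilon\le\int_0^\tau\langle y,v'\rangle\,dt\le\sum_{i=1}^n\Phi(t_{i-1},t_i)+\frac{L^2}n .$$
By the choice of $n$,
$$\frac c2\,\varepsilon L^2\le C\varepsilon+\sum_{i=1}^n\Phi(t_{i-1},t_i). \tag{2.2}$$

*Step 2: We estimate the sum.* Group consecutive intervals $[t_{i-1},t_i]$ to form a complete $m$-ary tree with root $[0,\tau]$. For an interval $I$ of this tree, put $\Gamma(I)=\max_{I\times I}|\Phi|$. Call $I$ *large* if $\Gamma(I)\ge2C\varepsilon/\eta$.

Let $I$ be large, with children $I_1,\dots,I_m$ in increasing order. Choose $s_{2j-1}\le s_{2j}$ in $I_j$ at which, in one of the two orders, $\Gamma(I_j)$ is attained. By Lemma 2.1(1) and (2), the matrix $\big(\Phi(s_i,s_j)/\Gamma(I)\big)$ satisfies the hypotheses of Lemma 2.2. Hence
$$\sum_{j=1}^m\Gamma(I_j)\le C_d\,m^{1-1/k}\,\Gamma(I).$$

All ancestors of a large interval are large, and the tree has depth $\log_mn$. So the large leaves contribute $O(n^{1-1/k+\log_mC_d})$ to the sum in (2.2). The other leaves contribute at most $2Cn\varepsilon/\eta=O(1)$. Therefore
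$$L=O(\varepsilon^{-\theta}),\qquad\theta=1-\frac1{2k}+\frac12\log_mC_d .$$

This bounds the length of the path over $[ae^{-\tau},a]$. Summing the geometric series over $a=\frac12e^{-j\tau}\ge\alpha$, $j\ge0$, gives $\theta_d\le\theta$. Now let $m\to\infty$. $\square$

## 3 Main results

For the lower bounds we take $g=I$, $K=H$ and $N=1$. We identify $H=\mathbb R^{2D+2}$ with $\mathbb C\times\mathbb C^D$, where $D\ge0$, and put $e_1=(1,0)$. On any space $\mathbb C^n$ we write
$$\omega(v,v')=\langle \mathrm iv,v'\rangle=\operatorname{Im}\sum_l\overline{v_l}\,v'_l .$$
This real bilinear form is skew-symmetric.

**Definition 3.1** Let $\Lambda>1$. A Lipschitz curve $\gamma:[0,1]\to H$ is *$\Lambda$-admissible* if $\langle\gamma(t),e_1\rangle\ge1$ for all $t$ and
$$\|\gamma(t)-\gamma(s)\|^2+(t-s)^2\le\Lambda\,(t-s)\,\omega(\gamma(s),\gamma(t))\qquad(s<t).$$

Infinitely many such curves can be placed on a single regularization path.

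**Proposition 3.2** *Let $\gamma_n$ be uniformly bounded $\Lambda_n$-admissible curves with $\Lambda_n\to\infty$. Define $r_n=1/\log\Lambda_n$, and define $a_n$ by $a_n^{(1-\mu)/2}=r_n^3/\Lambda_n$. There are firmly nonexpansive mappings $A,A_1:H\to H$ with the common zero $-e_1$ such that, for infinitely many $n$,*
$$u_\alpha=-e_1+r_n\gamma_n(t)\quad\text{for }\alpha=a_n(1-t/2)^{1/\mu},\ 0\le t\le1. \tag{3.1}$$
*In particular, if $\gamma_n$ has length at least $c\Lambda_n^\theta$ for some fixed $c>0$, then $\theta_{2D+2}\ge\theta$.*

*Proof* *Step 1: We prescribe the mappings along one curve.* Take $n$ large and omit the index. The constants $C$ below do not depend on $n$. Put $\varepsilon=r^3/\Lambda$, so that $a^\mu=a/\varepsilon^2$. Define the following functions of $t$:
$$\sigma=1-t/2,\qquad\alpha=a\sigma^{1/\mu},\qquad v=r\gamma,$$
$$b=\varepsilon\,\mathrm iv+2\varepsilon^2v,\qquad f=-\alpha^\mu b-\alpha(v-e_1).$$
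Then
$$f=-\frac a\varepsilon\,\sigma\,\mathrm iv-aE,\qquad\text{where }E=2\sigma v+\sigma^{1/\mu}(v-e_1).$$

Let $s<t$, and use $\Delta$ as before. Since $\varepsilon<\frac12$,
$$\|\Delta b\|^2=(\varepsilon^2+4\varepsilon^4)\|\Delta v\|^2\le2\varepsilon^2\|\Delta v\|^2=\langle\Delta b,\Delta v\rangle .$$
As $v\ne0$, the same computation gives $\langle b,v\rangle>\|b\|^2$.

Next put $P=\|\Delta\gamma\|^2+(t-s)^2$. The vectors $\Delta v$, $\Delta(\sigma v)$ and $\Delta E$ have norms at most $C\sqrt P$. Skew-symmetry and admissibility give
$$-\langle\Delta(\sigma\,\mathrm iv),\Delta v\rangle=\frac{t-s}2\,\omega(v(s),v(t))\ge\frac{r^2P}{2\Lambda}.$$
Since $(a/\varepsilon)^2=a^{1+\mu}$, it follows that
$$\langle\Delta f,\Delta v\rangle\ge a\Big(\frac1{2r}-C\Big)P,\qquad\|\Delta f\|^2\le Ca^{1+\mu}P.$$
Also, because $\langle v,e_1\rangle\ge r$,
$$\langle f,v\rangle=-a\langle E,v\rangle\ge a\big(2^{-1/\mu}r-Cr^2\big),\qquad\|f\|^2\le Ca^{1+\mu}.$$
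As $n\to\infty$, we have $r\to0$ and $a^\mu=o(r)$. Hence, for large $n$,
$$\langle\Delta f,\Delta v\rangle\ge\|\Delta f\|^2,\qquad\langle f,v\rangle>\|f\|^2 .$$

*Step 2: We combine infinitely many curves.* Let $G_n=\{(v(t),f(t)):0\le t\le1\}$. By Step 1, for large $n$, inequality (1.4) holds within $G_n$, and it holds strictly between $G_n$ and $(0,0)$. Since $G_n$ is compact, (1.4) holds between $G_n$ and a whole neighborhood of $(0,0)$. The same statements are true for $G_n'=\{(v(t),b(t)):0\le t\le1\}$.

Both sets shrink to $(0,0)$ as $n\to\infty$. We can therefore choose a subsequence along which each set lies in the neighborhoods belonging to all its predecessors. Along this subsequence, each of the sets $\{(0,0)\}\cup\bigcup G_n$ and $\{(0,0)\}\cup\bigcup G'_n$ satisfies (1.4).

By Lemma 1.2 and a translation, there are firmly nonexpansive mappings $A,A_1$ vanishing at $-e_1$ such that $A(v-e_1)=f$ and $A_1(v-e_1)=b$ along the chosen curves. The definition of $f$ says that $v(t)-e_1$ solves (1.2) with parameter $\alpha(t)$. Uniqueness gives (3.1).

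For the last assertion, note that $\ell(2^{-1/\mu}a_n)\ge c\Lambda_n^\theta/\log\Lambda_n$ for infinitely many $n$, while $a_n^{-(1-\mu)/2}=\Lambda_n\log^3\Lambda_n$. $\square$

We obtain long admissible curves by superposing rotations at many scales.

**Lemma 3.3** *Let $D\ge1$, $\kappa_1,\dots,\kappa_D>0$, $0<\rho<1$ and $\nu\ge3/\rho$. Define $\zeta\in(0,1)$ by $\rho=\nu^{-\zeta}$, and put*
$$\xi(t)=D^{-1/2}\big(e^{\mathrm i\kappa_lt}\big)_{l=1}^D,\qquad\phi(h)=\frac1D\sum_{l=1}^D\sin(\kappa_lh)-\frac{2\rho}{1-\rho}\|\xi(h)-\xi(0)\|.$$
*Suppose that there is $c>0$ such that, for all $n\ge1$ and $0<h\le1$,*
$$W_n(h):=h+\sum_{j=0}^n\rho^{2j}\phi(\nu^jh)\ge c\,h\,\max\{h,\nu^{-n}\}^{2\zeta-1}. \tag{3.2}$$
*Then $\theta_{2D+2}\ge1-\zeta$.*

*Proof* Put $\xi_j(t)=\rho^j\xi(\nu^jt)$ and define
$$X=\sum_{j=0}^n\xi_j,\qquad z(t)=t-\sum_{0\le j<j'\le n}\omega(\xi_j(t),\xi_{j'}(t)),\qquad\gamma_n=(1+\mathrm iz,\,X).$$
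These curves are uniformly bounded, and $\langle\gamma_n,e_1\rangle=1$. For $h=t-s>0$, expanding $\omega(\gamma_n(s),\gamma_n(t))=\Delta z+\omega(X(s),X(t))$ gives
$$\omega(\gamma_n(s),\gamma_n(t))=h+\sum_j\omega(\xi_j(s),\xi_j(t))-\sum_{j<j'}\omega\big(\Delta\xi_j,\ \xi_{j'}(s)+\xi_{j'}(t)\big).$$
The $j$th term of the first sum is $\rho^{2j}D^{-1}\sum_l\sin(\kappa_l\nu^jh)$. For the second sum, we have
$$\|\Delta\xi_j\|=\rho^j\|\xi(\nu^jh)-\xi(0)\|,\qquad\sum_{j'>j}\|\xi_{j'}(s)+\xi_{j'}(t)\|\le\frac{2\rho^{j+1}}{1-\rho}.$$
Hence $\omega(\gamma_n(s),\gamma_n(t))\ge W_n(h)$.

Write $\bar h=\max\{h,\nu^{-n}\}$. Summing geometric series gives, with constants independent of $n$,
$$\|\Delta\gamma_n\|\le h+C\sum_{j=0}^n\rho^j\min\{\nu^jh,1\}\le C'h\,\bar h^{\zeta-1}.$$
By (3.2), it follows that
$$\|\Delta\gamma_n\|^2+h^2\le C''\,\bar h^{-1}hW_n(h)\le C''\nu^n\,h\,\omega(\gamma_n(s),\gamma_n(t)).$$
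Thus $\gamma_n$ is $C''\nu^n$-admissible.

Finally, $\|\xi'\|$ is a positive constant and $\rho\nu\ge3$, so
$$\|X'\|\ge\|\xi'\|\Big((\rho\nu)^n-\sum_{j<n}(\rho\nu)^j\Big)\ge\tfrac12\|\xi'\|\,\nu^{n(1-\zeta)}.$$
This bounds the length of $\gamma_n$ from below, and Proposition 3.2 applies. $\square$

**Theorem 3.4** *For every $\mu\in(0,1)$, the following hold:*

1. $\theta_3=\frac12$;
2. $\frac47\le\theta_4\le\theta_5\le\frac34$;
3. *with an absolute constant $C$, for all $d\ge3$,*
$$1-\frac{C\log d}{d^{1/3}}\le\theta_d\le1-\frac1{2\lfloor d/2\rfloor}.$$

*The lower bounds already hold for $g=I$, $K=H$, $N=1$ and firmly nonexpansive $A$ and $A_1$.*

*Proof* All the upper bounds come from Theorem 2.3.

(1) Take $D=0$ and $\gamma_n(t)=(2+\sin nt)(1+\mathrm it)$. Then $\omega(\gamma_n(s),\gamma_n(t))\ge t-s$ and $\|\gamma_n'\|\le5n$, so $\gamma_n$ is $26n^2$-admissible. Its length is at least a constant times $n$. Proposition 3.2 gives $\theta_3\ge\theta_2\ge\frac12$.

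(2) In Lemma 3.3, take $D=1$, $\kappa_1=1$, $\rho=\frac18$ and $\nu=128$. Then $\zeta=\frac37$, $\rho^2\nu=2$ and $\phi(h)\ge\sin h-\frac27\min\{h,2\}$ for $h\ge0$. Consequently,
$$\phi(h)\ge0.55h\quad(0\le h\le1),\qquad\phi(h)\ge-\tfrac{11}7\ \text{ and }\ \phi(h)\ge-0.51h\quad(h\ge0).$$
The first bound uses $\sin h\ge0.84h$ on $[0,1]$. For the last one, use $\sin h\ge0$ when $h\le\pi$, and $11/(7\pi)<0.51$ when $h>\pi$.

If $h\le\nu^{-n}$, then $W_n(h)\ge0.55\cdot2^nh$, which is (3.2). Otherwise, let $j\in\{1,\dots,n\}$ be the least index with $\nu^jh>1$. Then $\rho^{2j}<2^jh$ and $2^j>h^{-1/7}$. Estimating separately the terms before $j$, the term $j$, and the terms after $j$, we get
$$W_n(h)\ge h+0.55(2^j-1)h-0.51\cdot2^jh-\frac{11}7\cdot\frac{\rho^{2j}}{63}\ge0.01\cdot2^jh\ge0.01\,h^{6/7}.$$
So (3.2) holds, and $\theta_4\ge\frac47$.

(3) Put $D=\lfloor d/2\rfloor-1$, $q=(D/400)^{1/3}$ and $\nu=e^q$. By enlarging $C$, we may assume that $q\ge7$.

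*Step 1: We find $\kappa_1,\dots,\kappa_D\in[1,\nu]$ such that*
$$\psi(h):=\frac1D\sum_l\sin(\kappa_lh)\ge\frac{\min\{\nu h,1\}}{5q}\qquad(0\le h\le1). \tag{3.3}$$
Choose the $\kappa_l$ independently with density $1/(q\kappa)$ on $[1,\nu]$. Then
$$\mathbb E\psi(h)=\frac{\operatorname{Si}(\nu h)-\operatorname{Si}(h)}q,\qquad\text{where }\operatorname{Si}(x)=\int_0^x\frac{\sin t}t\,dt .$$
The function $\operatorname{Si}$ increases on $[0,\pi]$, with $\operatorname{Si}(1)>0.9$ and $\operatorname{Si}(2)>1.4$. Its minimum on $[\pi,\infty)$ is $\operatorname{Si}(2\pi)>1.4$. Also $\operatorname{Si}(h)\le h$. Treating $h\le\frac12$ and $h>\frac12$ separately, we obtain $\mathbb E\psi(h)\ge0.4/q$ on $[1/\nu,1]$.

Choose at most $10q\nu$ points of $[1/\nu,1]$ so that every point of this interval is within $1/(10q\nu)$ of one of them. By Lemma 1.3, the probability that $\psi<0.3/q$ at some chosen point is at most
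$$10q\nu\,e^{-D/(200q^2)}=10qe^{-q}<1 .$$
Fix frequencies for which this does not happen. Since $\psi$ is $\nu$-Lipschitz, (3.3) holds on $[1/\nu,1]$. On $[0,1/\nu]$ the function $\psi$ is concave and $\psi(0)=0$, so (3.3) holds there as well.

*Step 2: We verify (3.2).* Put $\rho=1/(50q)$. Then $\rho\nu\ge3$ and $4\rho/(1-\rho)\le1/(10q)$. Since $\|\xi(h)-\xi(0)\|\le2\min\{\nu h,1\}$, we have
$$\phi(h)\ge\frac{\min\{\nu h,1\}}{10q}\quad(0\le h\le1),\qquad\phi(h)\ge-2\quad(h\ge0).$$

If $h\le\nu^{-n}$, all terms of $W_n(h)$ are nonnegative, and the last one is at least $\rho^{2n}\nu^nh/(10q)$. This gives (3.2). Otherwise, choose $0\le j<n$ with $\nu^{-j-1}<h\le\nu^{-j}$. The terms before $j$ are nonnegative, so
$$W_n(h)\ge\rho^{2j}\Big(\frac1{10q}-\frac{2\rho^2}{1-\rho^2}\Big)\ge\frac{\rho^{2j}}{20q}\ge\frac{h^{2\zeta}}{20q}.$$
Lemma 3.3 now gives $\theta_d\ge\theta_{2D+2}\ge1-\log(50q)/q$, which proves (3). $\square$

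**Remark 3.5** The best exponent in (1.3) does not detect the dimension. Lemma 2.1(3) gives
$$\|x_\alpha-x_\beta\|\le C(\beta-\alpha)\,\alpha^{-(3-\mu)/2}\qquad(\alpha<\beta). \tag{3.4}$$
Since the path is bounded, the denominator $\alpha^2$ in (1.3) can be replaced by $\alpha^{(3-\mu)/2}$.

No smaller exponent works for any $d\ge2$. Indeed, the curve $\gamma_n(t)=1+\mathrm i(t+\min\{nt,1\})$ is $(n+2)$-admissible. The values $t=1/n$ and $t=0$ in (3.1) give pairs with $\|x_\alpha-x_\beta\|\ge r_n=\alpha^{o(1)}$ and $\beta-\alpha=\alpha^{(3-\mu)/2+o(1)}$. Integrating (3.4), however, gives only $\theta_d\le1$.

We finish with the proximal algorithm of [3]. Given $z_1\in g^{-1}(K)$ and positive parameters $c_n,\alpha_n$, it defines $z_{n+1}\in g^{-1}(K)$ by
$$\big\langle c_n\big[Az_{n+1}+\alpha_n^\mu Bg(z_{n+1})+\alpha_ng(z_{n+1})\big]+g(z_{n+1})-g(z_n),\;x-g(z_{n+1})\big\rangle\ge0\quad(x\in K).$$
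The convergence theorem [3, Theorem 3.2] assumes
$$\alpha_n\to0,\qquad\frac{\alpha_n-\alpha_{n+1}}{\alpha_{n+1}^2}\to0,\qquad\liminf_nc_n\alpha_n>0. \tag{3.5}$$

**Corollary 3.6** *Assume (H), and put $\ell_n=\sum_{j=1}^n\|g(z_{j+1})-g(z_j)\|$. If $\frac12=\alpha_1>\alpha_2>\cdots$ and (3.5) holds, then $\ell_n=O(1+\ell(\alpha_n))$. For each problem, some such choice of parameters gives $\ell_n\ge\ell(\alpha_n)-O(1)$.*

*Proof* Put $E_j=\|g(z_{j+1})-x_{\alpha_j}\|$ and, for $j\ge2$, put $\delta_j=\|x_{\alpha_j}-x_{\alpha_{j-1}}\|$. Inequality (3.5) of [3] states that $(1+c_j\alpha_j)E_j\le\|g(z_j)-x_{\alpha_j}\|$. Together with the triangle inequality, it gives
$$E_j\le\frac{E_{j-1}+\delta_j}{1+c_j\alpha_j},\qquad\big|\,\|g(z_{j+1})-g(z_j)\|-\delta_j\big|\le E_j+E_{j-1}.$$
Since $\inf_jc_j\alpha_j>0$ and $\sum_{j\le n}\delta_j\le\ell(\alpha_n)$, summation proves the first assertion.

For the second, obtain $(\alpha_n)$ by subdividing each interval $[2^{-k-1},2^{-k}]$, $k\ge1$. Take the mesh at most $8^{-k}$, and so fine that the inscribed polygon loses at most $2^{-k}$ of the length of the path. Put $c_n=2^n/\alpha_n$. Then (3.5) holds, $\sum_jE_j<\infty$, and $\sum_{j\le n}\delta_j\ge\ell(\alpha_n)-1$. $\square$

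## 4 Conclusion

Under the hypotheses of [3], integrating the best pointwise estimate bounds the length of the regularization path by $O(\alpha^{-(1-\mu)/2})$. This bound can be improved by a power of $\alpha$ in each finite dimension, but no single power saving holds in all dimensions. The exponent $(1-\mu)/4$ is optimal in dimension three and fails in dimension four. By Corollary 3.6, the same exponents govern the distance travelled by the proximal iterates, in the worst case over decreasing sequences $(\alpha_n)$ and steps $(c_n)$ satisfying (3.5).

The values of $\theta_d$ for $d\ge4$ remain open. So does the order of $1-\theta_d$, which lies between $d^{-1}$ and $d^{-1/3}\log d$.

## References

1. Hartman, P, Stampacchia, G: On some nonlinear elliptic differential functional equations. Acta Math. **115**, 271-310 (1966)
2. Browder, FE: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Natl. Acad. Sci. USA **56**, 1080-1086 (1966)
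3. Cho, YJ, Petrot, N: Regularization method for Noor's variational inequality problem induced by a hemicontinuous monotone operator. Fixed Point Theory Appl. (2012)
4. Noor, MA: General variational inequalities. Appl. Math. Lett. **1**, 119-121 (1988)
5. Kim, JK, Buong, N: Regularization inertial proximal point algorithm for monotone hemicontinuous mapping and inverse strongly monotone mappings in Hilbert spaces. J. Inequal. Appl. **2010**, Article ID 451916 (2010)
6. Shehu, Y: Strong hierarchical selection for inertial forward-backward at the critical Tikhonov exponent. arXiv:2611.40145 (2026)
7. Cominetti, R, Peypouquet, J, Sorin, S: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differ. Equ. **245**, 3753-3763 (2008)
8. Kozhevnikov, A: Propriétés métriques des ensembles de niveau des applications différentiables sur les groupes de Carnot. PhD thesis, Université Paris-Sud (2015)
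9. Antonelli, G, Young, R: Vertical curves and vertical fibers in the Heisenberg group. Preprint (2024)
10. Bourgain, J: Sur les sommes de sinus. Séminaire d'Analyse Harmonique, Publ. Math. Orsay (1984)
11. Kirszbraun, MD: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. **22**, 77-108 (1934)
12. Hoeffding, W: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13-30 (1963)
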